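# BEST POSSIBLE CONVERGENCE RATES FOR ILL-POSED MIXED VARIATIONAL INEQUALITIES WITH POTENTIAL OPERATORS IN $L^p$: A THRESHOLD AT TANGENTIAL CONE CONSTANT ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the smallest worst-case error with which an ill-posed mixed variational inequality with a potential operator can be solved in a space $L^p$, $1<p<\infty$, of dimension at least three. The perturbed operators are assumed to be potential and inverse-strongly monotone, and to satisfy, at the solution, a source condition and a local tangential cone condition with constant $\theta$. The order changes at $\theta=1$, and for $p>4$ also at $\theta=0$. The Tikhonov regularization attains it if and only if $\theta\ge1$. In Hilbert spaces we find the error, up to constant factors, uniformly in $0\le\theta\le1$. The lower bounds come from explicit examples.

*Mathematics Subject Classification:* 47J20, 47J06, 65J20, 90C25.

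*Keywords:* Mixed variational inequalities, tangential cone condition, optimal recovery, Tikhonov regularization.

## 1. Introduction

Let $X$ be a real reflexive Banach space with strictly convex dual $X^*$. Given a monotone operator $A:X\to X^*$, an element $f\in X^*$ and a lower semicontinuous convex functional $\varphi$, the mixed variational inequality asks for $x_0\in X$ with

$$\langle A(x_0)-f,x-x_0\rangle+\varphi(x)-\varphi(x_0)\ge0,\quad\forall x\in X.\tag{1.1}$$

We consider *potential* operators, that is, Gâteaux derivatives $A=F'$ of convex functionals. Then (1.1) is the nonsmooth optimization problem

$$\min_{x\in X}\{F(x)-\langle f,x\rangle+\varphi(x)\}.\tag{1.2}$$

We seek the solution $x_0$ nearest to a given point $x_*$. Only data $(A_h,f_\delta,\varphi_\varepsilon)$ are known, with

$$\begin{gathered}\|A_h(x)-A(x)\|\le h(1+\|x\|)^{s-1},\qquad\|f_\delta-f\|\le\delta,\\ |\varphi_\varepsilon(x)-\varphi(x)|\le\varepsilon(1+\|x\|)^{s-1}.\end{gathered}\tag{1.3}$$

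Here $s\ge2$, the functional $\varphi_\varepsilon$ is convex and $C_0$-Lipschitz, and $A_h=F_h'$ is potential and inverse-strongly monotone:

$$\langle A_h(x)-A_h(y),x-y\rangle\ge m\|A_h(x)-A_h(y)\|^2,\quad\forall x,y\in X.\tag{1.4}$$

In this setting the Tikhonov regularization of (1.1), due to Liskovets [10], takes the form

$$x_\alpha=\operatorname*{argmin}_{x\in X}\Big\{F_h(x)-\langle f_\delta,x\rangle+\varphi_\varepsilon(x)+\frac\alpha s\|x-x_*\|^s\Big\}.\tag{1.5}$$

Let $U$ be the duality mapping, i.e. the derivative of $\|\cdot\|^s/s$. We assume that, for some $m_s>0$ and $0<\nu\le1$,

$$\begin{gathered}\langle U(x)-U(y),x-y\rangle\ge m_s\|x-y\|^s,\\ \|U(x)-U(y)\|\le C(r)\|x-y\|^\nu\quad\text{if }\|x\|,\|y\|\le r.\end{gathered}\tag{1.6}$$

In $L^p$ this holds with $s=\max\{2,p\}$ and $\nu=\min\{1,p-1\}$ (see [1]), and we always use these values there.

Fix $R,\rho>0$ and $\theta\ge0$. We call a point $y$ *$\theta$-admissible* for an operator $B$ if $B$ is Fréchet differentiable near $y$ and

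$$\|B(x)-B(y)-B'(y)(x-y)\|\le\theta\|B(x)-B(y)\|\quad\text{for }\|x-y\|\le\rho,\tag{1.7}$$

$$U(y-x_*)=B'(y)^*z\quad\text{for some }z\text{ with }\|z\|\le R.\tag{1.8}$$

Condition (1.7) is the tangential cone condition of [7], centred at $y$. Continuing [2], Thuy [16] assumed that $x_0$ is admissible for $A_h$, with an arbitrary $\theta$. The best rate obtained there is $O((h+\delta+\varepsilon)^{1/(3s)})$.

Better rates are known in related settings. In Hilbert spaces, $O(\delta^{1/3})$ was obtained for equations under a variational source condition in [8]. Plato and Hofmann [13], improving [11], proved the same rate for variational inequalities with a Lipschitz derivative and a small source element. For equations in Banach spaces, a variational source condition yields $O(\delta^{1/(2s-1)})$ (see [6, Theorem 2.7]). Optimal rates of the regularization method for linear equations under adjoint source conditions are studied in [14]. For equations in Hilbert spaces with a self-adjoint derivative, the faster rate $O(\delta^{1/2})$ is available (see [15]). For the least squares regularization of linear equations, higher rates depending on the geometry of the spaces are given in [5].

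These results do not tell how accurately (1.2), the problem singled out in [16], can be solved under the hypotheses of that paper. To make the question precise, call $x_0$ *compatible* with the data if it is $\theta$-admissible for $A_h$ and is the solution nearest to $x_*$ of some problem (1.2) satisfying (1.3). Put

$$\mathcal E_\theta(h,\delta,\varepsilon)=\inf_{\mathcal M}\ \sup\|\mathcal M(A_h,f_\delta,\varphi_\varepsilon)-x_0\|.$$

The supremum is over all data and all compatible points. The infimum is over all maps $\mathcal M$ from data to $X$, which may depend on the noise levels and on the fixed constants $m,R,\rho,C_0,\theta$.

We prove that, in every space $L^p$ of dimension at least three and for small noise levels,

$$\mathcal E_\theta\sim(h+\delta)^{1/(\kappa-1)}+\varepsilon^{1/\kappa},$$

with $\kappa$ given by the following table.

| | $1<p\le2$ | $2\le p\le4$ | $4\le p<\infty$ |
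|---|---|---|---|
| $\theta=0$ | $2+2/p$ | $3p/2$ | $3p/2$ |
| $0<\theta<1$ | $2+2/p$ | $3p/2$ | $2p-2$ |
| $\theta\ge1$ | $4$ | $2p$ | $2p$ |

Table 1: the exponent $\kappa$

Thus the cone constant, which enters the estimates of [16] only as a factor, decides the attainable exponent. For $p>4$, even an arbitrarily small positive $\theta$ makes the problem harder than a quadratic one. We also describe the transition at $\theta=1$ in Hilbert spaces, and show that in these spaces $L^p$ the method (1.5) has the optimal order exactly when $\theta\ge1$. To our knowledge, these dependences on $\theta$ are new. Section 2 contains the theorems, and Section 3 the examples on which the lower bounds rest.

Below, $\Delta=h+\delta$, $t_+=\max\{t,0\}$, and $\Delta+\varepsilon>0$. The letters $c,C$ denote positive constants depending only on $X$, $x_*$ and the fixed constants. We write $a\sim b$ if $cb\le a\le Cb$.

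## 2. Main result

Let $B=\Phi'$ be a potential operator satisfying (1.4), and let $x_0,x_1$ be $\theta$-admissible for $B$. We use the notation

$$H_i=B'(x_i),\quad u_i=U(x_i-x_*),\quad d=x_1-x_0,\quad e=\|d\|,$$

$$w=u_1-u_0,\quad g=B(x_1)-B(x_0),\quad D=\langle w,d\rangle,\quad E=\langle g,d\rangle.$$

The operators $H_i$ are symmetric and nonnegative, and $\|H_i\|\le1/m$. By (1.8), $\|x_i-x_*\|^{s-1}\le R/m$, so $e$ and $D$ are bounded. Moreover,

$$D\ge m_se^s,\qquad E\ge m\|g\|^2,\qquad|\langle w,v\rangle|\le R(\|H_0v\|+\|H_1v\|),\quad\forall v\in X.\tag{2.1}$$

We begin with a stability estimate.

**Theorem 2.1.** *Let (1.6) hold and put $\kappa_0=s(2+\nu)/(1+\nu)$. Then, for $B,x_0,x_1$ as above, $E\ge ce^\kappa$, where*

(i) *$\kappa=\kappa_0$ if $\theta=0$;*

(ii) *$\kappa=\max\{\kappa_0,2s-2\}$ if $0<\theta<1$;*

(iii) *$\kappa=2s$ if $\theta\ge1$.*

*Proof.* Let $e>0$.

*Step 1.* The number $t=\min\{1,\rho/e\}$ is bounded away from zero. By (1.4) and monotonicity,

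$$m\|B(x_0+td)-B(x_0)\|^2\le t\langle B(x_0+td)-B(x_0),d\rangle\le tE.$$

Hence (1.7) gives

$$\|H_0d\|\le(1+\theta)\sqrt{E/(mt)}\le C\sqrt E.\tag{2.2}$$

The same holds for $H_1$. By (2.1), for every $\theta$,

$$E\ge ce^{2s},\tag{2.3}$$

with one constant for all $\theta\le1$. This proves (iii), and it also settles the case $e>\rho/2$ of (i) and (ii). From now on, $e\le\rho/2$.

*Step 2.* We show that, for $\theta\le1$,

$$\langle H_id,d\rangle\le12E,\quad i=0,1.\tag{2.4}$$

This is a local comparison of two functions through their slopes (compare [12]). We use the device of [9, Proposition 4], which is credited there to Daniilidis. By symmetry let $i=0$, and put

$$V(v)=\Phi(x_0+v)-\Phi(x_0)-\langle B(x_0),v\rangle,\qquad Q(v)=\tfrac12\langle H_0v,v\rangle.$$

Then $V\ge0$, $V(d)\le E$, and $\|Q'(v)\|\le2\|V'(v)\|$ for $\|v\|\le\rho$. Consider the closed set

$$S=\{v:\ \|v\|\le\rho,\ \ 4V(v)-Q(v)\le4V(d)-Q(d)\}.$$

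For $\beta>2E/\rho$, Ekeland's variational principle [3] provides $v\in S$ with

$$V(v)+\beta\|v-d\|\le V(d),\qquad V(v')\ge V(v)-\beta\|v'-v\|,\quad\forall v'\in S.$$

The first inequality gives $\|v\|<\rho$. Suppose that $\|V'(v)\|>\beta$, and take a unit vector $y$ with $\langle V'(v),y\rangle=-\|V'(v)\|$. The derivative of $4V-Q$ along $y$ is negative, so $v+ty\in S$ for small $t>0$. This contradicts the second inequality. Thus $\|V'(v)\|\le\beta$, and so $Q(v)\le\beta\rho$. Since $v\in S$, we obtain $Q(d)\le4E+\beta\rho$. Letting $\beta\to2E/\rho$ proves (2.4).

*Step 3.* Let $\theta<1$ and $\|v\|\le\rho/2$. Applying (1.7) at $x_1$ and then at $x_0$, we get

$$\begin{aligned}\|H_1v\|&\le\|H_1(v-d)\|+\|H_1d\|\\&\le2\|B(x_0+v)-B(x_0)\|+4\|g\|\le\frac2{1-\theta}\|H_0v\|+4\|g\|.\end{aligned}\tag{2.5}$$

If $\theta=0$, then $B$ is affine on the ball of radius $\rho$ about $x_0$, and $H_1=H_0$. Put $\iota=0$ in this case and $\iota=1$ otherwise. By (2.1) and homogeneity,

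$$|\langle w,v\rangle|\le C\big(\|H_0v\|+\iota\sqrt E\,\|v\|\big),\quad\forall v\in X.$$

Extend the functional $(H_0v,\iota\sqrt E\,v)\mapsto\langle w,v\rangle$ to $X^*\times X$ by the Hahn–Banach theorem. As $X$ is reflexive and $H_0$ is symmetric, this yields

$$w=H_0\zeta+\xi,\qquad\|\zeta\|\le C,\qquad\|\xi\|\le C\iota\sqrt E.$$

In particular, $\langle H_0\zeta,\zeta\rangle\le C(\|w\|+\sqrt E)$. The Cauchy–Schwarz inequality for $H_0$ and (2.4) now give

$$D=\langle H_0\zeta,d\rangle+\langle\xi,d\rangle\le C\big(\|w\|^{1/2}E^{1/2}+E^{3/4}+\iota\,eE^{1/2}\big).\tag{2.6}$$

*Step 4.* Let $J(x)=\|x-x_*\|^s/s$. For $v$ in a bounded set, convexity and (1.6) give

$$J(x_0)+\langle u_0,d-v\rangle\le J(x_1-v)\le J(x_1)-\langle u_1,v\rangle+C\|v\|^{1+\nu}.$$

Since $J(x_1)-J(x_0)\le\langle u_1,d\rangle$, it follows that $\langle w,v\rangle\le D+C\|v\|^{1+\nu}$. Maximizing over $\|v\|=D^{1/(1+\nu)}$, we find $\|w\|\le CD^{\nu/(1+\nu)}$.

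According to which term in (2.6) is largest, we therefore have

$$E\ge cD^{(2+\nu)/(1+\nu)},\qquad\text{or}\qquad E\ge cD^{4/3},\qquad\text{or}\qquad\iota=1\ \text{ and }\ E\ge cD^2/e^2.$$

The second alternative implies the first, because $D$ is bounded and $(2+\nu)/(1+\nu)\ge3/2$. It remains to use $D\ge m_se^s$. □

In a Hilbert space the loss of stability as $\theta\to1$ can be measured exactly. For $0\le\theta\le1$ we set

$$\sigma=\sqrt{1-\theta^2}.$$

**Theorem 2.2.** *Let $X$ be a Hilbert space, $s=2$ and $0\le\theta\le1$. Then, for $B,x_0,x_1$ as above,*

$$E\ge c(e^4+\sigma e^3),$$

*with $c$ independent of $\theta$.*

*Proof.* By (2.3), it suffices to prove $E\ge c\sigma e^3$ when $\sigma>0$ and $0<e\le\rho/2$. Put

$$T=\frac\rho{2e}\ge1,\qquad\beta=\frac{24E}{\sigma^2e^2},\qquad M=T\sqrt{6\beta E}=\frac{12TE}{\sigma e}.$$

Let $v$ minimize $V(v)+\frac\beta2\|v-Td\|^2$, with $V$ as in Step 2. Then

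$$g_0:=B(x_0+v)-B(x_0)=\beta(Td-v).$$

Since $\langle g_0,v\rangle\ge0$, we have $\|v\|\le Te=\rho/2$. Hence both cone conditions apply at $x_0+v$.

We square the condition centred at $x_0$. Using $\langle H_0v,y-v\rangle\le\frac14\langle H_0y,y\rangle$ and (2.4), we get

$$\|H_0v\|^2+\sigma^2\|g_0\|^2\le2\langle H_0v,g_0\rangle=2\beta\langle H_0v,Td-v\rangle\le M^2.\tag{2.7}$$

With $\bar v=v-d$ we have $B(x_0+v)-B(x_1)=\beta((T-1)d-\bar v)-g$. The same argument at $x_1$ gives

$$\|H_1\bar v\|^2\le M^2+2\|g\|\,\|H_1\bar v\|.$$

As $\|H_1d\|\le2\|g\|$, it follows that $\|H_1v\|\le M+4\|g\|$.

By (2.7), $\|Td-v\|\le M/(\sigma\beta)=Te/2$, so $\langle d,v\rangle\ge Te^2/2$. Here $w=d$, and (2.1) yields $Te^2/2\le R(2M+4\|g\|)$. This means that

$$e^2\le\frac{48RE}{\sigma e}+\frac{16R}\rho\,e\|g\|.$$

Consequently, either $E\ge\sigma e^3/(96R)$, or $E\ge m\|g\|^2\ge ce^2$. Since $e$ is bounded, both alternatives give the claim. □

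We now pass to the best possible error. Its reduction to pairs of solutions with common data is the usual one in optimal recovery (see [4, Section 3.2]).

**Theorem 2.3.** *Let $X=L^p$, $1<p<\infty$, $\dim X\ge3$, and fix $m,R,\rho,C_0\in(0,\infty)$.*

(i) *For each fixed $\theta\ge0$ and all sufficiently small $h,\delta,\varepsilon$,*

$$\mathcal E_\theta\sim\Delta^{1/(\kappa-1)}+\varepsilon^{1/\kappa},$$

*where $\kappa$ is given by Table 1.*

(ii) *If $p=2$, then for all sufficiently small $h,\delta,\varepsilon$, uniformly in $0\le\theta\le1$,*

$$\mathcal E_\theta\sim\min\Big\{\Delta^{1/3},\Big(\frac\Delta\sigma\Big)^{1/2}\Big\}+\min\Big\{\varepsilon^{1/4},\Big(\frac\varepsilon\sigma\Big)^{1/3}\Big\}.$$

*For $\sigma=0$, each minimum means its first entry.*

*Proof.* In $L^p$ the exponents of Theorem 2.1 are those of Table 1. Put $\Psi(t)=t^\kappa$ in case (i), and $\Psi(t)=t^4+\sigma t^3$ in case (ii).

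*Upper bounds.* Let $x_0,x_1$ be compatible with the same data, and take $B=A_h$. Test the inequality (1.1) for each point with the other point, and add. Since admissible points are bounded, (1.3) gives $E\le C(\Delta e+\varepsilon)$. By Theorems 2.1 and 2.2, either $\Psi(e)\le C\Delta e$ or $\Psi(e)\le C\varepsilon$. Hence any method which selects a compatible point satisfies the stated upper bounds.

*Lower bounds.* For every small $t>0$, Examples 3.1, 3.3 and 3.4 provide an operator $B$ and two $\theta$-admissible points with

$$e\sim t,\qquad E\le C\Psi(t).\tag{2.8}$$

In case (ii) this is uniform in $\theta$. We make the two points compatible with common data in two ways, always taking $A_h=B$ and $f_\delta=B(x_1)$. Recall that (1.1) means $f-A(x_0)\in\partial\varphi(x_0)$.

First suppose that $E/e\le\max\{h,\delta\}$. Choose $j\in X^*$ with $\|j\|=E/e$ and $\langle j,d\rangle=E$, and set

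$$\varphi(x)=\varphi_\varepsilon(x)=\langle g-j,x-x_0\rangle_+.$$

Since $\langle g-j,d\rangle=0$, the subdifferential of $\varphi$ at both points is the segment $[0,g-j]$. Thus $x_1$ solves the problem $(B,f_\delta,\varphi)$. The point $x_0$ solves both $(B,f_\delta-j,\varphi)$ and $(B+j,f_\delta,\varphi)$, and one of these satisfies (1.3).

Next suppose that $E\le\varepsilon$. Set $\varphi^i(x)=\langle g,x-x_i\rangle_+$ and $\varphi_\varepsilon=\varphi^1$. Then $x_i$ solves $(B,f_\delta,\varphi^i)$, and $|\varphi^0-\varphi^1|\le E$.

In both constructions the Lipschitz constant of $\varphi_\varepsilon$ is at most $2\|g\|\le2\sqrt{E/m}$. This is less than $C_0$ for small $t$.

Each $x_i$ is also the solution of its problem nearest to $x_*$. Indeed, any other solution $x$ satisfies $\langle B(x)-B(x_i),x-x_i\rangle\le0$. By (1.4), $B$ is then constant on $[x_i,x]$, so $H_i(x-x_i)=0$. Now (1.8) gives $\langle u_i,x-x_i\rangle=0$, whence $J(x)>J(x_i)$ by strict convexity.

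Thus, in either construction, every method has error at least $e/2$ at one of the two points. Take $t$ to be a small constant multiple of the first, respectively the second, term of the asserted order. By (2.8), the hypothesis of the first, respectively the second, construction is then satisfied. □

Finally, we compare (1.5) with the best method. We allow its parameter to be chosen with knowledge of the solution, and put

$$\mathcal T_\theta(h,\delta,\varepsilon)=\sup\ \inf_{\alpha>0}\|x_\alpha-x_0\|,$$

where the supremum is the same as in $\mathcal E_\theta$.

**Theorem 2.4.** *Under the assumptions of Theorem 2.3, for each fixed $\theta\ge0$ and all sufficiently small $h,\delta,\varepsilon$,*

$$\mathcal T_\theta\sim\Delta^{1/(2s-1)}+\varepsilon^{1/(2s)},$$

*and an a priori choice of $\alpha$ attains this order. Consequently, $\mathcal T_\theta\sim\mathcal E_\theta$ if and only if $\theta\ge1$.*

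*Proof.* The lower bound is Example 3.5. For the upper bound we follow the argument of [13, Theorem 4.6]. Let $t=\Delta^{1/(2s-1)}+\varepsilon^{1/(2s)}$ and $\alpha=t^s$. Define $d,e,E$ with $B=A_h$ and with $x_\alpha$ in place of $x_1$. Adding (1.1) to the variational inequality for (1.5), we obtain

$$E+\alpha m_se^s\le\alpha|\langle u_0,d\rangle|+C\Delta e+C\varepsilon(1+e)^{s-1}.$$

Since $\Delta/\alpha\le t^{s-1}$ and $\varepsilon/\alpha\le t^s$, the number $e$ is bounded. The estimate (2.2) needs only this fact and the admissibility of $x_0$. Therefore

$$\alpha|\langle u_0,d\rangle|\le C\alpha\sqrt E\le E+C\alpha^2.$$

Hence $e^s\le C(t^s+t^{s-1}e)$, and so $e\le Ct$. The last assertion follows because $\kappa<2s$ in the first two rows of Table 1, while $\kappa=2s$ in the third. □

**Remarks.**

1. The case $h=0$ is included. The lower bounds in $\delta$ and $\varepsilon$ therefore also hold when the hypotheses are imposed on the exact operator.
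2. If (1.7) is required on all of $X$, the second row of Table 1 becomes equal to the first, and the other rows are unchanged. Indeed, (2.5) then holds for all $v$, so its last term disappears by homogeneity. Examples 3.1 and 3.4 satisfy (1.7) on all of $X$.
3. The theorems concern worst-case errors over a class with fixed constants, and the examples depend on the noise level. We make no claim about the computational cost of selecting a compatible point.

## 3. Examples

Let $X=L^p$ and $q=p/(p-1)$. After a translation, $x_*=0$. Choose unit vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$ with disjoint supports. A triple denotes a linear combination of the $\mathbf e_j$ in $X$, or of the $U(\mathbf e_j)$ in $X^*$. The norms of triples are those of $\ell^p$ and $\ell^q$, and $U$ acts by

$$U(x)_j=\|x\|^{s-p}|x_j|^{p-1}\operatorname{sign}x_j.$$

For $r_1,r_2>0$, replace $\Phi(x)$ by $r_1r_2^2\Phi(x/r_2)$ and multiply the admissible points by $r_2$. This preserves $\theta$ and changes $(m,R,\rho)$ into $(m/r_1,\ r_2^{s-1}R/r_1,\ r_2\rho)$. It is therefore enough to give examples for arbitrary $\rho$, with some $m,R$ depending only on $p$. Throughout, $\lambda>0$ is a small parameter.

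**Example 3.1** (the exponent $\kappa_0$, for every $\theta\ge0$). Take

$$x_0=(1,1,0),\qquad x_1=(1+\lambda,\ 1-\lambda,\ \lambda^{2/p}).$$

Since $\|x_1\|^p=2+O(\lambda^2)$, we have

$$w=2^{(s-p)/p}\big((p-1)\lambda,\ -(p-1)\lambda,\ \lambda^{2/q}\big)+O(\lambda^2).$$

Thus $e\sim\lambda^{2/s}$, $D\sim\lambda^2$, $\|w\|\sim\lambda+\lambda^{2/q}\sim\lambda^{2\nu/(1+\nu)}$, and $\langle u_0,d\rangle=0$. Define

$$B(x)=\langle u_0,x\rangle u_0+\|w\|^{-1}\langle w,x\rangle w.$$

This linear operator is symmetric, nonnegative and bounded uniformly in $\lambda$. So it is potential, it satisfies (1.4), and it satisfies (1.7) with $\theta=0$.

For $z'=(1,-1,1)$ we have $\langle u_0,z'\rangle=0$ and $\langle w,z'\rangle\sim\|w\|$. Hence there are uniformly bounded linear combinations $z_0,z_1$ of $x_0$ and $z'$ such that

$$\langle u_0,z_i\rangle=1,\qquad\langle w,z_0\rangle=0,\qquad\langle w,z_1\rangle=\|w\|.$$

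Then $B(z_i)=u_i$, which is (1.8). Finally, $E=D^2/\|w\|\sim e^{\kappa_0}$. This proves (2.8) for the first row of Table 1, and for the second row when $p\le4$.

The next two examples come from one function of two variables. Its Hessian turns between two points, although the function is almost flat along the segment joining them.

Fix $\chi,\psi\in C^\infty(\mathbb R)$ with the following properties:

- $\chi(t)=t$ for $|t|\le1$, and $\chi(t)=0$ for $|t|\ge2$;
- $\psi$ is even, $\psi=0$ on $[-\frac12,\frac12]$, $0\le\psi''\le1$, and $\psi''(t)=1$ for $|t|\ge\frac34$.

Let $a,b,L,\eta>0$, $0<\mu\le1$, $0\le N\le1$ and $|\ell|\le L/2$. Assume that

$$aL\le b\eta,\qquad a\eta\le b\mu L.\tag{3.1}$$

Put $P_0=(-\ell,-\eta)$, $P_1=(0,0)$, and

$$G(t,y)=\frac{\mu t^2+y^2}2+NL^2\psi\Big(\frac tL\Big)+W(t,y),\qquad W(t,y)=\frac{aL\eta}4\chi\Big(\frac tL\Big)\chi\Big(\frac{4y}\eta\Big).$$

For $i\in\{0,1\}$ and $v=(v_1,v_2)\in\mathbb R^2$, write $\Gamma=\nabla G(P_i+v)-\nabla G(P_i)$. The Euclidean norm is denoted by $|\cdot|$.

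**Lemma 3.2.** *If $b$ is smaller than a suitable absolute constant, the following statements hold.*

(i) *$0\le G''\le3I$, $\nabla G(P_1)-\nabla G(P_0)=(\mu\ell,\eta)$, and*

$$G''(P_i)=\begin{pmatrix}\mu&a_i\\a_i&1\end{pmatrix},\qquad a_0=0,\quad a_1=a.$$

(ii) *If $N=0$ and $|v_1|\le L$, then $|\Gamma-G''(P_i)v|\le Cb|\Gamma|$, with an absolute constant $C$.*

(iii) *Let $\mu\le N$ and $a^2\le b^2\mu N$. Let $|\cdot|_*$ be a norm such that, for some $\Lambda\ge1$,*

$$\xi_1^2+\Lambda^{-1}\xi_2^2\le|\xi|_*^2\le\xi_1^2+\Lambda\xi_2^2,\quad\forall\xi\in\mathbb R^2.\tag{3.2}$$

*There are $b_1,c_1\in(0,1)$, depending only on $\Lambda$, such that for $b\le b_1$ and all $v$,*

$$|\Gamma-G''(P_i)v|_*^2\le(1-c_1\mu/N)\,|\Gamma|_*^2.$$

*Proof.* Multiplying the inequalities (3.1) gives $a^2\le b^2\mu$. Therefore

$$|W_{tt}|\le Cb\mu,\qquad|W_{ty}|\le Cb\sqrt\mu,\qquad|W_{yy}|\le Cb,$$

and so $0\le G''\le3I$ for small $b$. Further, $W=aty$ when $|t|\le L$ and $|y|\le\eta/4$, while $W=0$ when $|y|\ge\eta/2$. This proves (i). We also have

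$$|\nabla W|\le Cb\eta,\qquad|\nabla W|\le Ca(|t|+|y|).\tag{3.3}$$

Write $(t,y)=P_i+v$ and $(Z,Y)=G''(P_i)v$. Then

$$\Gamma=(Z,Y)+(k,0)+r,\qquad k=NL\psi'(t/L),\qquad r=\nabla W(t,y)-a_i(y,t).$$

As a function of $v_1$, the number $k$ is nondecreasing and $N$-Lipschitz, and it vanishes at zero. Hence

$$kv_1\ge0,\qquad k^2\le Nkv_1.\tag{3.4}$$

We estimate $r$ in three cases.

*Case 1: $i=0$.* Here $r=0$ unless $|y|\le\eta/2$, and then $Y=y+\eta\ge\eta/2$. By (3.3), $|r|\le Cb|Y|$.

*Case 2: $i=1$ and $|t|\le L$.* Here $r=0$ unless $|y|>\eta/4$. In that event $a|t|\le4b|y|$, so $|Y|=|at+y|\ge|y|/2$. By (3.3), again $|r|\le Cb|Y|$.

If $N=0$, then $k=0$ and $|Y|\le|\Gamma|+|r|$. So these two cases prove (ii).

*Case 3: $i=1$ and $|t|>L$, under the assumptions of (iii).* Here $v_1=t$ and $kt\ge Nt^2/4$, so $a^2t^2\le4b^2\mu kv_1$. By (3.3), $|r|\le Ca(|t|+|Y|)$.

Under the assumptions of (iii), all three cases give

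$$|r|^2\le Cb^2\Sigma,\qquad\Sigma:=Z^2+Y^2+\mu kv_1.$$

Next, $Z=(\mu-a_i^2)v_1+a_iY$, and (3.4) implies $2a|kY|\le bY^2+b\mu kv_1$. For $b\le1/2$ it follows that $2Zk\ge\mu kv_1-bY^2$. Using (3.2), and taking $b$ small in terms of $\Lambda$, we get

$$\begin{aligned}|\Gamma|_*^2-|\Gamma-(Z,Y)|_*^2&\ge Z^2+2Z(k+r_1)+\Lambda^{-1}(Y+r_2)^2-\Lambda r_2^2\\&\ge\frac{Z^2}2+\frac{Y^2}{2\Lambda}+2Zk-2\Lambda|r|^2\ \ge\ \frac\Sigma{4\Lambda},\end{aligned}$$

where $r=(r_1,r_2)$. On the other hand, (3.4) and $\mu\le N$ give $|\Gamma|_*^2\le C\Lambda(N/\mu)\Sigma$. This proves (iii). □

We transfer the construction to $X$ as follows. Given $x_0,x_1\in X$ and linearly independent $n,u\in X^*$, set

$$\Pi x=(\langle n,x\rangle,\langle u,x\rangle),\qquad(\ell,\eta)=\Pi d,\qquad\Phi(x)=G(\Pi(x-x_1)),$$

and let $|\xi|_*=\|\Pi^*\xi\|=\|\xi_1n+\xi_2u\|$. The operator $B=\Phi'$ has the following properties.

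- If $|\xi|_*^2\le\Lambda|\xi|^2$, then (1.4) holds with $m=1/(3\Lambda)$, because $0\le G''\le3I$.
- Condition (1.7) at $x_i$ reads $|\Gamma-G''(P_i)v|_*\le\theta|\Gamma|_*$, where $v=\Pi(x-x_i)$.
- If $\Pi z=(0,1)$, then $H_0z=u$ and $H_1z=u+an$. So (1.8) holds when $z$ is bounded and $u_0,u_1$ are bounded multiples of $u$ and $u+an$, respectively.
- $E=\mu\ell^2+\eta^2$.

**Example 3.3** (the exponent $2p-2$, for $p>4$ and $\theta>0$). Take

$$n=(1,0,0),\quad u=(0,1,0),\quad a=\lambda^{p-1},\quad L=\rho,\quad\eta=aL/b,\quad\mu=a^2/b^2,\quad N=0,$$

$$x_0=(0,1,0),\qquad x_1=(1+\eta)(\lambda,1,0).$$

Then (3.1) holds with equality. For fixed $b$ and small $\lambda$, we have $\mu\le1$ and $\ell=(1+\eta)\lambda\le L/2$. Moreover, $u_0=u$ and $u_1=(1+\eta)^{p-1}(u+an)$, and we may take $z=(0,1,0)$.

The norm $|\cdot|_*$ is the $\ell^q$ norm of the plane, and $\|x-x_i\|\le\rho$ implies $|v_1|\le L$. By Lemma 3.2(ii), condition (1.7) holds once $b$ is small enough in terms of $\theta$. Finally,

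$$e\sim\lambda,\qquad E\le Ca^2=C\lambda^{2p-2}.$$

This proves (2.8) for the remaining entry of the second row.

**Example 3.4** (the exponent $2s$, and the transition at $\theta=1$). Let $\gamma=\lambda^{2/q-1}$ if $p>2$, and $\gamma=0$ if $p\le2$. Put

$$\hat n=(1,-1,\gamma),\quad n=\hat n/\|\hat n\|,\quad u=(1,1,0),\quad a=\lambda\|\hat n\|\sim\lambda.$$

With $t'=t\|\hat n\|$ we have

$$\|n+tu\|^2=\|\hat n\|^{-2}\big(|1+t'|^q+|1-t'|^q+\gamma^q\big)^{2/q}.$$

This function of $t$ is even and convex. It equals $1$ at zero, is smooth near zero with positive second derivative, and grows quadratically at infinity, all uniformly in $\gamma\in[0,1]$. Hence $\|n+tu\|^2-1\sim t^2$ on $\mathbb R$. This is (3.2), with $\Lambda$ depending only on $p$. We fix $b$ as in Lemma 3.2(iii).

For a constant $K\ge1$ and $\lambda\le1/K$, take

$$x_0=(1,1,0),\qquad x_1=(1+K\lambda^2)\big((1+\lambda)^{q-1},\ (1-\lambda)^{q-1},\ (\lambda\gamma)^{q-1}\big).$$

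Then $u_0$ and $u_1$ are bounded multiples of $u$ and of $u+an=(1+\lambda,1-\lambda,\lambda\gamma)$. We may take $z=(\frac12,\frac12,0)$. For $p>2$ we have $(\lambda\gamma)^{q-1}=\lambda^{2/p}$ and $\gamma\lambda^{2/p}=\lambda$. Thus, for every $p$,

$$e\sim\lambda^{2/s},\qquad\ell\sim\lambda,\qquad\eta=2K\lambda^2+O(\lambda^2),$$

with constants independent of $K$. Put $L=2\ell$, and fix $K$ so large that $aL\le b\eta$.

For another constant $K_1$ and any $\omega\in[K_1\lambda,1]$, set

$$\mu=K_1\lambda\omega,\qquad N=K_1\lambda/\omega.$$

Then $K_1^2\lambda^2\le\mu\le N\le1$ and $\mu N=K_1^2\lambda^2$. We fix $K_1$ so large that $a\eta\le b\mu L$ and $a^2\le b^2\mu N$. By Lemma 3.2(iii), condition (1.7) holds at both points, on all of $X$, with the constant $(1-c_1\omega^2)^{1/2}$. Also,

$$E=\mu\ell^2+\eta^2\le C\omega\lambda^3.$$

The choice $\omega=K_1\lambda$ gives $1$-admissible points with $E\le C\lambda^4\le Ce^{2s}$. This proves (2.8) for the third row of Table 1.

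Now let $p=2$ and $0\le\theta\le1$. If $\sigma^2\le c_1$, choose $\omega=\max\{K_1\lambda,\sigma/\sqrt{c_1}\}$. The two points are then $\theta$-admissible, and $E\le C(e^4+\sigma e^3)$. If $\sigma^2>c_1$, Example 3.1 gives the same bound. This proves (2.8) in case (ii) of Theorem 2.3, uniformly in $\theta$.

**Example 3.5** (the Tikhonov regularization with $\theta=0$). Let $\mathbf b_1=(1,0,0)$, $\mathbf b_2=(0,1,0)$ if $p\ge2$, and $\mathbf b_1=(1,-1,0)$, $\mathbf b_2=(1,1,0)$ if $p<2$. The projection $x\mapsto\sum_{j=1}^2\langle U(\mathbf e_j),x\rangle\mathbf e_j$ has norm one. We write its value as $t\mathbf b_1+y\mathbf b_2$, and regard $t,y$ as linear functionals on $X$.

For $J(t,y)=\|t\mathbf b_1+y\mathbf b_2\|^s/s$, differentiation shows that $J_t\sim t^{s-1}$ and $J_y\sim1$ when $t>0$ and $(t,y)$ is near $(0,1)$. Put

$$x_0=\lambda\mathbf b_1+\mathbf b_2,\qquad a=\frac{J_t(\lambda,1)}{J_y(\lambda,1)}\sim\lambda^{s-1},\qquad F=\tfrac12\big(a(t-\lambda)+y-1\big)^2,\qquad f=0.$$

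The functional $U(x_0)$ equals $J_y(\lambda,1)(at+y)$. Hence $x_0$ is $0$-admissible for $F'$, with $z=J_y(\lambda,1)\mathbf b_2$.

Fix $c_0>0$ small in terms of $C_0$, and consider two kinds of perturbation.

- Take $\varphi=\varphi_\varepsilon=c_0|y-1|$, and add $a^2\lambda t$ either to $F$ or to $-f$. This requires $h$ or $\delta$ of order $\lambda^{2s-1}$.
- Take $\varphi=c_0|y-1|+a^2\lambda(t-\lambda)_+$ and $\varphi_\varepsilon=c_0|y-1|+a^2\lambda t_+$, with $F$ and $f$ exact. This requires $\varepsilon$ of order $\lambda^{2s}$.

In both cases the exact functional is nonnegative and vanishes at $x_0$. As in the proof of Theorem 2.3, $x_0$ is its minimizer of least norm. Thus $x_0$ is compatible with the data.

By uniqueness, $x_\alpha$ coincides with its projection. On the half-plane $t>0$, the functional in (1.5) equals, in both cases,

$$\tfrac12\big(a(t-\lambda)+y-1\big)^2+c_0|y-1|+a^2\lambda t+\alpha J(t,y).$$

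Suppose that the coordinates of $x_\alpha$ satisfy $|t-\lambda|\le\lambda/2$ and $|y-1|\le\lambda$. Stationarity in $t$ gives

$$a^2t+a(y-1)+\alpha J_t=0.$$

Hence $y<1$ and $\alpha\le C\lambda$. Stationarity in $y$ then gives

$$c_0=a(t-\lambda)+y-1+\alpha J_y=O(\lambda),$$

which is impossible for small $\lambda$. Therefore $\|x_\alpha-x_0\|\ge c\lambda$ for every $\alpha>0$.

The rescaling at the beginning of this section, applied to all the functionals, multiplies the errors and noise levels by constants and reparametrizes $\alpha$. Taking $\lambda$ to be a small multiple of $\Delta^{1/(2s-1)}$, or of $\varepsilon^{1/(2s)}$, we obtain the lower bound in Theorem 2.4.
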